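# Model-Free Vibrational Stabilization of Linear Network Systems: A Threshold at Three Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control needs no measurement of the state, but existing designs for networks need the edge weights. We determine when this knowledge can be dropped as well. Vibrations of unrestricted amplitude act on the edges of a fixed strongly connected subgraph, the *site*, of a linear network. If the site has at least three nodes, one fixed open-loop signal stabilizes every network that can be stabilized from that site at all, whatever its size, weights and nonzero actuator gains, and it attains the optimal exponential rate. This covers almost all weights on any strongly connected network of stable nodes that contains the site. The signal is unbounded but may grow arbitrarily slowly, and a periodic zero-mean signal suffices for any compact set of stabilizable networks. For a site with two nodes both statements fail: for a class of networks with one unknown weight, we bound the measure of the set of weights that any one signal can stabilize. Finally, under rank conditions, we characterize when vibrations that vanish on a compact invariant manifold of a nonlinear network can make it locally exponentially stable.

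## I. Introduction

A network of stable units can be destabilized by its connections. Vibrational control counters this by modulating connection strengths with signals that are fixed in advance. Since it uses no sensors, it has been proposed as a mechanism for deep brain stimulation [1]–[3].

That application imposes two further constraints. A stimulator reaches only a small part of the network. Moreover, the weights are no easier to obtain than the state, and even the number of relevant units is unknown. This paper asks whether a local vibration can stabilize a network when neither a measurement nor a model is available.

**Related work.** Meerkov showed that a nonderogatory matrix is vibrationally stabilizable exactly when its trace is negative, provided that every entry may vibrate [4]. Fast random or deterministic rotations achieve the same effect [5], [6]. They need little information about the matrix, but they act on all coordinates.

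For networks with stable nodes and sign-consistent bidirected edges, Nobili et al. [1] proved stabilizability when deleting the bidirected edges leaves an acyclic graph. They left necessary and sufficient conditions open. Further sufficient conditions appear in [2] and, for cluster synchronization, in [3]. These designs compute their amplitudes from the weights.

For one known network, our problem is a structured case of Brockett's problem on time-varying memoryless output feedback [7]–[9]. Our concern is one input for a continuum of networks. Uncertain plants can be handled by periodic compensators [10] or adaptive controllers [11], but these measure the output and keep an internal state. Ensemble control is open-loop [12], [13], but those works treat known generators multiplied by uncertain scalars. Here the whole drift matrix and its dimension are unknown.

We borrow several tools. Enlarging a control system by convexification and conjugation is the Lie saturate method [14]. Polynomial approximation in unknown gains comes from [12]. Group averaging is used in [5], [15], and control through a small interface is studied for quantum systems in [16]. Our impossibility result resembles the Bode–Fano limit [17]. Its proof uses a determinant identity of Jost–Pais type [18], [19] and the harmonic-measure proof of Kolmogorov's weak-type inequality [20].

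**Paper contribution.** First, for sites with at least three nodes and unrestricted amplitudes, we show that knowing the model does not improve the achievable exponential rate. One periodic vibration comes arbitrarily close to the optimal rate on a compact set of linear networks (Theorem 1), and one unbounded signal attains it on all of them (Theorem 2). Second, we show that three nodes are necessary. Vibrating the two edges of a single bidirected link, the building block of [1], is subject to an integral limit for a class of networks (Theorem 3). Third, under two rank conditions, we show that a compact invariant manifold on which the vibrations vanish is locally stabilizable exactly when the uncontrolled flow contracts transverse volume (Theorem 4). We do not estimate the amplitudes required.

**Notation.** The edge from $j$ to $i$ is $(j,i)$, and $E_{ij}=e_ie_j^\top$. A *link* is a pair of opposite edges. We write $\alpha(\cdot)$ for the spectral abscissa, $H^+$ for the pseudoinverse, and $\mathrm i=\sqrt{-1}$. Inner products are antilinear in the first argument. The traceless matrices $\mathfrak{sl}_\ell$ and the group $SL_\ell$ are embedded in larger matrices as $\operatorname{diag}(Z,0)$ and $\operatorname{diag}(g,I)$.

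## II. Problem Formulation

### A. Network systems vibrated at a site

A network on a directed graph $\mathcal G$ with $n$ nodes evolves by $\dot x=Mx$. The diagonal entries $d_i$ of $M$ describe the nodes, and the off-diagonal entries $a_{ij}$ are the edge weights.

A *site* is a strongly connected graph $(\{1,\dots,\ell\},\mathcal E_{\rm ctl})$ without self-loops, where $\ell\ge2$. Examples with $\ell=3$ are a directed triangle and two links that share a node. With the site fixed, the controlled system is
$$
\dot x=\Big(M+\sum_{e\in\mathcal E_{\rm ctl}}u_e(t)V_e\Big)x,\qquad V_e=\beta_eE_{ij}\ \text{ for } e=(j,i). \tag{1}
$$
The gains $\beta_e\ne0$ may be unknown in size and sign. The sparsity constraint of [1] holds whenever the site is a subgraph of $\mathcal G$.

A *system* is a pair $\theta=(M,\beta)$ with any $n\ge\ell$. The space of systems is the disjoint union over $n$, so a compact set contains finitely many sizes. We denote the transition matrix of (1) by $\Phi_u(t,s)$ and put $\Phi_u(t)=\Phi_u(t,0)$. Both are functions of $\theta$.

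**Definition 1.** An *input* is a locally integrable function $u$. It *stabilizes* $\theta$ if all solutions of (1) tend to zero. A *vibration* is a smooth periodic input with zero mean. A system is *vibrationally stabilizable* if some vibration stabilizes it.

### B. A lower bound on the rate

Separate the site from the rest of the network:
$$
M=\begin{bmatrix}M_0&C\\ B&N\end{bmatrix},\qquad M_0\in\mathbb R^{\ell\times\ell}. \tag{2}
$$
Let $\mathcal R$ be the reachable subspace of $(N,B)$ and $\mathcal O$ the unobservable subspace of $(C,N)$. Let $N_*$ be the map that $N$ induces on $\mathcal R/(\mathcal R\cap\mathcal O)$, and let $r$ be the dimension of this quotient.

**Definition 2.** The *hidden modes* are the $n-\ell-r$ eigenvalues of $N$ that remain after removing those of $N_*$. Set
$$
\lambda_*(\theta)=\max\Big\{\frac{\operatorname{tr}M_0+\operatorname{tr}N_*}{\ell+r},\ \max_{\nu\text{ hidden}}\operatorname{Re}\nu\Big\}. \tag{3}
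$$

Without hidden modes, $\lambda_*$ is simply the average of the $d_i$. No input does better than this rate. The proofs of all lemmas are in the Appendix.

**Lemma 1.** For every system, every input and every $t\ge0$, we have $\|\Phi_u(t)\|\ge e^{\lambda_*t}$.

Our goal is to decide whether an input that does not depend on $\theta$ can reach this rate.

## III. Model-Free Vibrational Control

### A. Functional systems

In [1], the functional system is the result of one averaging step. We need a version that can be iterated and that treats a whole family of systems at once.

Let $K$ be a compact metric space with a continuous flow $\varphi_t$. For linear networks, $K$ is a set of systems and the flow is trivial. Nontrivial flows are needed only in Section III-E. A dot denotes differentiation along the flow, and a function on $K$ is *smooth* if it and all these derivatives are continuous. Spaces of functions on $K$ carry the uniform norm.

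Throughout, $M$ is smooth, the $V_e$ are continuous and constant along the flow, and the following holds.

**Assumption 1.** The closed Lie algebra generated by the functions $V_e$ contains the constant matrices $\mathfrak{sl}_\ell$.

For (1) this is no restriction.

**Lemma 2.** On any compact set of systems, Assumption 1 holds after a rescaling of $x_1,\dots,x_\ell$ that depends continuously on $\beta$.

For a continuous matrix function $Y$ on $K$, let $\Phi_Y(t)$ be the transition matrix of $\dot x=Y(\varphi_t\theta)x$, viewed as a function of $\theta$. Define $\Phi_u$ likewise from (1), with $M=M(\varphi_t\theta)$.

**Definition 3.** The matrix function $Y$ is *functional* if, for every $T>0$, $\Phi_Y(T)$ is a uniform limit on $K$ of matrices $\Phi_u(T)$, where $u$ is piecewise constant and $\int_0^Tu\,dt=0$. The set of functional matrices is $\mathcal F$. The set of directions of the straight lines contained in $\mathcal F$, together with $0$, is $\mathcal L$.

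The input in this definition is the same for all $\theta$, although $Y$ may depend on $\theta$.

**Lemma 3.** For $\ell\ge2$:

1. $\mathcal F$ is closed and convex and contains $M$. The set $\mathcal L$ is the common kernel of the continuous linear functionals that are bounded above on $\mathcal F$, and $\mathcal F+\mathcal L=\mathcal F$.
2. Let $X$ be a smooth element of $\mathcal L$ or a real multiple of some $V_e$, and let $g=e^X$. Then $gYg^{-1}+\dot gg^{-1}\in\mathcal F$ for all $Y\in\mathcal F$. Also, $g\mathcal Lg^{-1}\subseteq\mathcal L$ and $[X,\mathcal L]\subseteq\mathcal L$.
3. $\mathfrak{sl}_\ell\subseteq\mathcal L$.

### B. Vibrational stabilizability without a model

**Theorem 1 (One vibration for a compact family).** Let $\ell\ge3$ and $T>0$. Let $K$ be a compact set of systems, and let $\lambda:K\to\mathbb R$ be continuous with $\lambda>\lambda_*$. Then there are a $T$-periodic vibration $u$ and constants $\kappa,\delta>0$ such that
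$$
\|\Phi_u(t,s)\|\le\kappa\, e^{(\lambda(\theta)-\delta)(t-s)}\qquad\text{for all }\theta\in K,\ t\ge s.
$$
The vibration can be chosen to be a finite sum of sinusoids or, alternatively, to vanish near the multiples of $T$.

Take $\lambda=0$ and use Lemma 1. For $\ell\ge3$, it follows that a system is vibrationally stabilizable if and only if $\lambda_*<0$, and that every compact set of such systems is stabilized by one vibration. The waveform depends on $K$ and $T$. The next theorem removes the dependence on $K$.

**Theorem 2 (Universal signal).** Let $\ell\ge3$, and let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a smooth input $u$, with $|u(t)|\le\gamma(t)$ and zero integral between consecutive integers, such that
$$
\lim_{t\to\infty}\frac1t\log\|\Phi_u(t)\|=\lambda_*(\theta)
$$
for every system $\theta$ of every size. In particular, $u$ stabilizes every system that some input stabilizes.

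Theorem 2 concerns the asymptotic rate, and the transient depends on the system. For strongly connected networks of stable nodes, the condition $\lambda_*<0$ almost always holds.

**Corollary 1.** A strongly connected graph $\mathcal G$ with $n\ge3$ contains a site with $\ell\ge3$. For any such site, and all values of the $d_i$ and of the edge weights outside a proper algebraic set, $\lambda_*=\frac1n\sum_id_i$. If also all $d_i<0$, the signal of Theorem 2 stabilizes the network.

*Proof.* A directed cycle of length at least three is a site. If there is no such cycle, every edge belongs to a link, and two links share a node.

The second claim is the usual structural controllability argument [21]. Choose distinct $d_i$. Give weight one to a forest that reaches all other nodes from the site, and weight zero to the remaining edges. Each left eigenvector of $N$ is then nonzero exactly on one forest path that starts next to the site, so it does not annihilate $B$. Hence some maximal minor of the controllability matrix is a nonzero polynomial in the parameters. Reversing the edges gives the same for observability. Outside the zeros of these two polynomials there are no hidden modes. ∎

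### C. Design of the vibrations

The design has two steps. The first disconnects the site from the rest of the network, and this is where the third node is needed. For $Y$ with diagonal blocks $Y_0$ and $Y_N$ as in (2), put
$$
\bar Y=\operatorname{diag}\big(\ell^{-1}(\operatorname{tr}Y_0)I_\ell,\ Y_N\big).
$$

**Lemma 4.** If $\ell\ge3$ and $Y\in\mathcal F$, then $Y-\bar Y\in\mathcal L$.

Thus the unknown couplings at the site can be removed, amplified or reversed. The second step uses them as new actuators. Define
$$
B_0=B,\quad B_{k+1}=NB_k-\dot B_k,\qquad C_0=C,\quad C_{k+1}=C_kN+\dot C_k.
$$
For an integer $p\ge1$, let
$$
\mathbf B=[B_0\ \cdots\ B_{p-1}],\qquad
\mathbf C=\begin{bmatrix}C_0\\ \vdots\\ C_{p-1}\end{bmatrix},\qquad
\mathbf C'=\begin{bmatrix}C_1\\ \vdots\\ C_{p}\end{bmatrix},
$$
and put $H=\mathbf C\mathbf B$ and $H'=\mathbf C'\mathbf B$. For constant networks, $H$ and $H'$ are Hankel matrices of the Markov parameters $CN^kB$.

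**Lemma 5.** Let $\ell\ge3$ and $\operatorname{tr}M_0=0$. Let $X=\mathbf B(Z\mathbf C+Z'\mathbf C')$, where the matrices $Z$ and $Z'$ are continuous functions of $(H,H')$ on the set of values that this pair takes. Then the following matrix is functional:
$$
Y_X=\operatorname{diag}\big(-\ell^{-1}(\operatorname{tr}X)I_\ell,\ N+X\big).
$$

A fixed open-loop input can therefore produce a correction that depends in any continuous way on $H$ and $H'$, although these matrices are never measured.

*Proof of Theorem 1.* Rescale as in Lemma 2, which does not change $\lambda_*$. Subtracting $\ell^{-1}(\operatorname{tr}M_0)I$ from $M$ shifts all rates equally, so assume $\operatorname{tr}M_0=0$. Take $p\ge n$ for all sizes in $K$. Then $\mathbf B$ has range $\mathcal R$, $\mathbf C$ has kernel $\mathcal O$, and $\operatorname{rank}H=r$.

Any $X=\mathbf BZ\mathbf C$ maps into $\mathcal R$ and vanishes on $\mathcal O$. It induces a map $X_*$ on $\mathcal R/(\mathcal R\cap\mathcal O)$ with $\operatorname{tr}X_*=\operatorname{tr}X$. The eigenvalues of $Y_X$ are the hidden modes, the number $-\operatorname{tr}X/\ell$, and the eigenvalues of $N_*+X_*$.

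Since $r$ can jump within $K$, we argue by induction on the rank. We construct $X_k$ of this form, with $Z$ as in Lemma 5, such that
$$
\alpha(Y_{X_k})<\lambda\quad\text{on the compact set } K_k=\{\theta\in K: r\le k\}.
$$
For $k=0$ take $X_0=0$, since $\alpha(\operatorname{diag}(0,N))=\lambda_*$ on $K_0$.

Given $X_{k-1}$, let $K'$ be the subset of $K_k$ on which $\alpha(Y_{X_{k-1}})\ge\lambda$. It is compact and disjoint from $K_{k-1}$. Hence the $k$th largest singular value of $H$ satisfies $s_k(H)\ge2\varepsilon$ on $K'$ for some $\varepsilon>0$. Let $\chi\in[0,1]$ be a continuous function of $s_k(H)$ that equals $0$ for $s_k\le\varepsilon$ and $1$ for $s_k\ge2\varepsilon$. Define
$$
H^\#=\max(H^\top H,\varepsilon^2)^{-1}H^\top,\qquad \tau=\frac{\operatorname{tr}(H^\#H')}{\ell+k},
$$
where the maximum is applied to each eigenvalue, and set
$$
\tilde X=\mathbf B(\tau H^\#-H^\#H'H^\#)\mathbf C,\qquad X_k=(1-\chi)X_{k-1}+\chi\tilde X.
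$$

Consider a point of $K_k$ with $\chi>0$. There $r=k$ and $H^\#=H^+$. The matrix $P=\mathbf BH^+\mathbf C$ induces the identity on the quotient, because $\mathbf C(P\mathbf B-\mathbf B)=HH^+H-H=0$. Since $\tilde X=\tau P-PNP$ and $\operatorname{tr}(H^+H')=\operatorname{tr}(PN)=\operatorname{tr}N_*$, we obtain
$$
N_*+\tilde X_*=\tau I,\qquad -\operatorname{tr}\tilde X/\ell=\tau,\qquad \tau\le\lambda_*<\lambda.
$$
Passing from $X_{k-1}$ to $X_k$ therefore replaces each eigenvalue $\nu$ other than the hidden modes by $(1-\chi)\nu+\chi\tau$. If $\chi=1$, this equals $\tau$. At every point of $K_k$ with $\chi<1$, including those with $\chi=0$, we are outside $K'$ and so $\operatorname{Re}\nu<\lambda$. This completes the induction.

By Lemma 5 we now have a functional $Y$ with $\alpha(Y)<\lambda$ on all of $K$. By compactness, there is an integer $q$ such that $\|e^{qT(Y-\lambda I)}\|<1/4$ on $K$. Definition 3 gives a zero-mean input on $[0,T]$ with
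$$
\big\|\big(e^{-\lambda T}\Phi_u(T)\big)^q\big\|<1/2\quad\text{on }K.
$$
This inequality survives small changes of $u$ in $L^1$. We may thus replace $u$ by a zero-mean trigonometric polynomial, or by a zero-mean smooth function with compact support in $(0,T)$. Its periodic extension has the required properties. ∎

*Proof of Theorem 2.* We first show that $\lambda_*$ is upper semicontinuous. If $\lambda>\lambda_*(\theta)$, Theorem 1 gives $u$ and $t$ with $\|\Phi_u(t)\|<e^{\lambda t}$ at $\theta$. This inequality persists near $\theta$, where Lemma 1 yields $\lambda_*<\lambda$. Since also $\lambda_*\le\|M\|$, there are continuous functions $\lambda_k>\lambda_*$ that decrease pointwise to $\lambda_*$.

Apply Theorem 1 with $T=1$ and $\lambda=\lambda_k$ to the compact set
$$
\Theta_k=\{\theta:\ n\le\ell+k,\ \|M\|\le k,\ 1/k\le|\beta_e|\le k\text{ for all }e\}.
$$
We obtain vibrations $u^{(k)}$ that vanish near the integers, with constants $\kappa_k\ge1$. Choose positive integers $t_1<t_2<\cdots$ such that
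$$
\log(\kappa_1\cdots\kappa_k)\le t_k/k,\qquad \max|u^{(k)}|\le\gamma(t_k).
$$
Let $u=0$ on $[0,t_1]$ and $u=u^{(k)}$ on $[t_k,t_{k+1}]$.

If $\theta\in\Theta_j$ and $t\in[t_k,t_{k+1}]$ with $k\ge j$, then
$$
\|\Phi_u(t,t_j)\|\le e^{t/k}e^{\lambda_j(\theta)(t-t_j)}.
$$
So the upper limit of $t^{-1}\log\|\Phi_u(t)\|$ is at most $\lambda_j(\theta)$. Every $\theta$ lies in $\Theta_j$ for all large $j$. Letting $j\to\infty$ and using Lemma 1 finishes the proof. ∎

### D. Two nodes are not enough

Now let the site be the link between nodes 1 and 2, with unit gains. Suppose that the rest of the network receives edges only from node 1 and sends edges only to node 2:
$$
M_w=\begin{bmatrix}d_1&a_{12}&0\\ w&d_2&c\\ b&0&N\end{bmatrix},\qquad cb=0. \tag{4}
$$
Only the weight $w$ is unknown. Put $\sigma=(d_1+d_2)/2$ and $R(s)=c(sI-N)^{-1}b$. Since $cb=0$, we have $R(s)=O(|s|^{-2})$.

**Theorem 3 (Integral limit for one link).** Suppose that no eigenvalue of $N$ has real part $\sigma$. Let $\nu_1,\dots,\nu_k$ be those with real part greater than $\sigma$, counted with multiplicity, and assume that
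$$
\mu=\sigma+\sum_{j=1}^k\operatorname{Re}\nu_j>0.
$$
Fix any input on the two edges of the link. The set $W$ of weights $w\in\mathbb R$ for which all controlled solutions are bounded has Lebesgue measure
$$
|W|\le\frac2\mu\int_{-\infty}^\infty|R(\sigma+\mathrm i\omega)|\,d\omega. \tag{5}
$$

The input need not be periodic, bounded or of zero mean. The theorem concerns edge vibrations and does not cover vibrations of $d_1$ and $d_2$.

**Example 1.** Consider
$$
M_w=\begin{bmatrix}-1&1&0&0\\ w&-1&0&1\\ 1&0&-1&3\\ 0&0&3&-1\end{bmatrix},\qquad 1\le w\le8.
$$
These networks satisfy all the hypotheses of [1, Theorem 1].

Each of them is vibrationally stabilizable through the link $\{1,2\}$. Indeed, Lemma 3, with $K$ a single point, shows that changing $(a_{12},a_{21})$ to $(-27,1/3)$ gives a functional matrix. Its characteristic polynomial is $(s+1)^4$, and the last step of the proof of Theorem 1 applies.

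However, $\sigma=-1$, $\mu=1$ and $R(\sigma+\mathrm i\omega)=-3/(\omega^2+9)$. Hence (5) gives $|W|\le2\pi<7$, and no input on this link stabilizes the whole family.

Now attach a fifth node with $d_5=-1$ to node 1 by a link, and vibrate that link too. The site $\{1,2,5\}$ leaves no hidden modes, so $\lambda_*=-1$. By Theorem 1, one vibration handles any bounded range of $w$, although the new node has no edge to the unstable pair $\{3,4\}$. △

The only site with two nodes is a link. Theorems 1 and 2 and Example 1 therefore give the exact threshold.

**Corollary 2.** For a fixed site, the following are equivalent:

1. $\ell\ge3$.
2. Every compact set of vibrationally stabilizable systems is stabilized by one input.
3. All vibrationally stabilizable systems are stabilized by one input.

To prove Theorem 3, fix a horizon $T>0$ and replace $x$ by $e^{-\sigma t}x$. The site block, including the input, becomes $L(t)+wE_{21}$, where $L(t)$ is real and traceless. For complex $w$ and $f\in L^2[0,T]$, consider
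$$
\dot\xi=(L(t)+wE_{21})\xi+e_2f,\qquad \xi_2(0)=\mathrm i\xi_1(0),\quad \xi_2(T)=-\mathrm i\xi_1(T). \tag{6}
$$
Since $L$ is real and traceless,
$$
\frac d{dt}\operatorname{Im}(\bar\xi_1\xi_2)=(\operatorname{Im}w)|\xi_1|^2-\operatorname{Im}(\bar f\xi_1). \tag{7}
$$
Integration gives
$$
\operatorname{Im}\langle f,\xi_1\rangle=(\operatorname{Im}w)\|\xi_1\|^2+|\xi_1(0)|^2+|\xi_1(T)|^2.
$$
For $\operatorname{Im}w\ge0$ the homogeneous problem thus has only the zero solution, and (6) is uniquely solvable. The operator $G(w):f\mapsto\xi_1$ is holomorphic near the closed upper half-plane and satisfies
$$
\operatorname{Im}\langle f,G(w)f\rangle\ge(\operatorname{Im}w)\,\|G(w)f\|^2. \tag{8}
$$
This inequality holds whatever the input is.

The rest of the network is described by
$$
\mathsf R=\frac1{2\pi}\int_{-\infty}^\infty R(\sigma+\mathrm i\omega)\,P_\omega\,d\omega,\qquad P_\omega f=\langle e^{\mathrm i\omega\cdot},f\rangle\, e^{\mathrm i\omega\cdot}. \tag{9}
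$$
Each $P_\omega$ is positive semidefinite with trace $T$, so $\mathsf R$ is trace class. Let $\mathcal D_T(w)=\det(I-\mathsf RG(w))$ be the Fredholm determinant. The next two lemmas show that stability forces this determinant to be small, and that it cannot be small on a large set.

**Lemma 6.** Under the hypotheses of Theorem 3, there is $\kappa$, independent of $T$ and $w$, such that
$$
|\mathcal D_T(w)|\le\kappa\, e^{-\mu T}\|\Phi_u(T)\|^{k+1}\qquad\text{for all real }w.
$$
Here $\Phi_u$ is the transition matrix in the original coordinates.

**Lemma 7.** Let $G$ be holomorphic near the closed upper half-plane and satisfy (8). Let $Q_1,\dots,Q_4$ be positive semidefinite and trace class, and put
$$
\mathcal D(w)=\det\big(I+(Q_1-Q_2-\mathrm iQ_3+\mathrm iQ_4)G(w)\big).
$$
Then, for every $a>0$,
$$
\big|\{w\in\mathbb R:|\mathcal D(w)|<e^{-3a}\}\big|\le\frac2a\big(\operatorname{tr}Q_1+\operatorname{tr}Q_2+\pi\operatorname{tr}Q_4\big).
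$$

*Proof of Theorem 3.* In (9), split the real and imaginary parts of $-R$ into positive and negative parts. This gives $-\mathsf R=Q_1-Q_2-\mathrm iQ_3+\mathrm iQ_4$. Since $\operatorname{Im}R(\sigma+\mathrm i\omega)$ is odd in $\omega$,
$$
\operatorname{tr}Q_1+\operatorname{tr}Q_2=\frac T{2\pi}\int|\operatorname{Re}R|\,d\omega,\qquad \operatorname{tr}Q_4=\frac T{4\pi}\int|\operatorname{Im}R|\,d\omega.
$$
Let $0<\mu'<\mu$ and $W_T=\{w\in\mathbb R:|\mathcal D_T(w)|<e^{-\mu'T}\}$. Lemma 7 with $a=\mu'T/3$ gives
$$
|W_T|\le\frac3{\mu'}\int\Big(\frac{|\operatorname{Re}R|}\pi+\frac{|\operatorname{Im}R|}2\Big)d\omega\le\frac2{\mu'}\int|R|\,d\omega,
$$
because $\pi^{-2}+1/4<4/9$. By Lemma 6, each $w\in W$ lies in $W_T$ for all large integers $T$. Fatou's lemma gives the same bound for $|W|$, and we let $\mu'\to\mu$. ∎

### E. Patterns of nonlinear networks

An open-loop controller does not know the phase of a limit cycle or of a synchronized cluster. We can treat that phase as an unknown parameter that moves.

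Let $K$ be a compact manifold without boundary, and let $x\in\mathbb R^n$ be the deviation from the pattern $K\times\{0\}$. Consider the smooth system
$$
\dot\theta=f(\theta,x)+\sum_eu_ef_e(\theta,x),\qquad \dot x=h(\theta,x)+\sum_eu_eh_e(\theta,x), \tag{10}
$$
where $h$, $f_e$ and $h_e$ vanish at $x=0$. Let $\varphi_t$ be the flow of $f(\cdot,0)$, and put $M=\partial_xh(\theta,0)$ and $V_e=\partial_xh_e(\theta,0)$. The pattern is *locally exponentially stable* if there are $\kappa,\delta>0$ with $|x(t)|\le\kappa e^{-\delta t}|x(0)|$ for all $\theta(0)$ and all sufficiently small $x(0)$.

**Assumption 2.** (a) The $V_e$ are constant and satisfy Assumption 1 with $\ell\ge3$. (b) For some $p$, the matrices $\mathbf B$ and $\mathbf C$ have rank $n-\ell$ at every point of $K$.

Part (b) is the Silverman–Meadows test for controllability and observability of time-varying systems [22].

**Theorem 4 (Stabilization of patterns).** Under Assumption 2, some vibration makes the pattern locally exponentially stable if and only if there is $t>0$ such that
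$$
\int_0^t\operatorname{tr}M(\varphi_s\theta)\,ds<0\qquad\text{for all }\theta\in K. \tag{11}
$$
In that case the period $T$ of the vibration can be prescribed.

*Proof.* Exponential stability passes to the linearization. Over a whole number of periods the input has zero integral, so $\det\Phi_u(t)=\exp\int_0^t\operatorname{tr}M(\varphi_s\theta)\,ds$. This proves necessity.

For sufficiency, we construct a functional $Y$ with
$$
\|\Phi_Y(t)\|\le\kappa\exp\Big(\frac1n\int_0^t\operatorname{tr}M(\varphi_s\theta)\,ds\Big). \tag{12}
$$
Subtracting a smooth scalar multiple of $I$ from $M$ changes each $B_k$ and $C_k$ only by a combination of earlier ones, so it preserves (b). We may therefore assume $\operatorname{tr}M_0=0$ in proving (12).

By (b), $H$ has constant rank, so $H^+$ is a continuous function of $H$. Also $\mathbf BH^+=\mathbf C^+$. In Lemma 5 take
$$
\tau=\tfrac1n\operatorname{tr}(H^+H'),\qquad X=\mathbf BH^+(\tau\mathbf C-\mathbf C')=\tau I-\mathbf C^+\mathbf C'.
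$$
Then $-\operatorname{tr}X/\ell=\tau$. Write $x=(x_0,z)$ according to (2). Since $\mathbf C'=\mathbf CN+\dot{\mathbf C}$, the solutions of $\dot x=Y_Xx$ satisfy
$$
\dot x_0=\tau x_0,\qquad \frac d{dt}(\mathbf Cz)=\tau\mathbf Cz+(I-\mathbf C\mathbf C^+)\mathbf C'z.
$$
The last term is orthogonal to $\mathbf Cz$. Hence $(|x_0|^2+|\mathbf Cz|^2)^{1/2}$, which is uniformly equivalent to $|x|$, has logarithmic derivative $\tau$. Moreover,
$$
n\tau=\operatorname{tr}(\mathbf C^+\mathbf C')=\operatorname{tr}M+\tfrac12\tfrac d{dt}\log\det(\mathbf C^\top\mathbf C).
$$
The logarithm is bounded on $K$, which proves (12).

Return to the original $M$. By (11), (12) and compactness, $\|\Phi_Y(qT)\|<1/4$ on $K$ for some integer $q$. As in Theorem 1, approximating $\Phi_Y(T)$ gives a $T$-periodic vibration with $\|\Phi_u(qT)\|<1/2$ on $K$. The solutions of (10) satisfy
$$
x(qT)=\Phi_u(qT)x(0)+O(|x(0)|^2)
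$$
uniformly in $\theta(0)$. Thus $|x(qT)|\le\frac34|x(0)|$ near the pattern, and iteration gives exponential stability. ∎

**Example 2.** Take a Kuramoto network with an invariant cluster synchronization manifold, as in [3], and let $x$ be the deviation from the cluster means. Applying one signal to both directions of a link $\{i,j\}$ inside a cluster gives $V_e=-vv^\top$, where $v=e_i-e_j$.

Vibrate three links that form a path through four nodes of one cluster. On the three-dimensional span of their vectors $v$, the commutators of adjacent $V_e$ are infinitesimal rotations in two different planes, and these generate $\mathfrak{so}_3$. Further brackets with one $V_e$ give all traceless symmetric matrices, so (a) holds. Whenever (b) holds as well, (11) is necessary and sufficient for stabilizing all clusters from these three links. △

## IV. Conclusions

For linear networks with edge vibrations of unrestricted amplitude at a strongly connected site, a universal stabilizing signal exists exactly when the site has at least three nodes. It then attains the rate that is optimal for each individual network. A single link, in contrast, can be limited to a set of weights of finite measure, whatever signal it carries. Under rank conditions, the same construction decides local stabilizability of nonlinear patterns. The inputs are obtained by nested limits, and the amplitude needed for a given uncertainty set remains open.

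## Appendix

*Proof of Lemma 1.* The subspaces $\{0\}\oplus(\mathcal R\cap\mathcal O)$ and $\mathbb R^\ell\oplus\mathcal R$ are invariant under $M$ and all $V_e$. In an adapted basis, (1) is block triangular with three diagonal blocks. The outer blocks do not contain the input and carry the hidden modes. The middle block has size $\ell+r$ and constant trace $\operatorname{tr}M_0+\operatorname{tr}N_*$.

The eigenvalues of $\Phi_u(t)$ are therefore the numbers $e^{\nu t}$ for hidden $\nu$, together with $\ell+r$ numbers whose product is $e^{t(\operatorname{tr}M_0+\operatorname{tr}N_*)}$. Its spectral radius is thus at least $e^{\lambda_*t}$. ∎

*Proof of Lemma 2.* For distinct $i,j\le\ell$, brackets along a simple path from $j$ to $i$ give an element $f_{ij}E_{ij}$ of the Lie algebra, where $f_{ij}$ is a product of gains. Replace $x_i$ by $x_i/f_{i1}$ for $2\le i\le\ell$. The algebra then contains $E_{i1}$ and $f_iE_{1i}$, with $f_i$ continuous and nowhere zero. From
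$$
\big[[f_iE_{1i},E_{i1}],\,f_i^kE_{1i}\big]=2f_i^{k+1}E_{1i}
$$
it contains $f_i^kE_{1i}$ for all $k\ge1$. The range of $f_i$ is compact and omits zero, so on this range the constant $1$ is a uniform limit of polynomials without constant term. The closed algebra therefore contains all $E_{1i}$ and $E_{i1}$, which generate $\mathfrak{sl}_\ell$. ∎

*Proof of Lemma 3.* Concatenating inputs preserves the zero-integral condition. Hence the transition matrix of any finite switching sequence of functional matrices can be approximated as in Definition 3. So can any uniform limit of such matrices with the same total time.

(1) The zero input gives $M\in\mathcal F$, and Gronwall's inequality gives closedness. Switch rapidly between $Y_1,Y_2\in\mathcal F$ with time fractions $s$ and $1-s$. The functions $Y_j(\varphi_t\theta)$ are uniformly continuous in $t$, uniformly in $\theta$. The transition matrices therefore converge uniformly to that of $sY_1+(1-s)Y_2$, so $\mathcal F$ is convex.

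A functional that is bounded above on $\mathcal F$ vanishes on the direction of any line in $\mathcal F$. Conversely, by the Hahn–Banach theorem, $\mathcal F$ is the intersection of the closed half-spaces containing it. It is therefore invariant under translation by any element of the common kernel.

(2) Use $M-X/\tau$ on $[0,\tau]$, then $Y$ on $[\tau,T-\tau]$, and then $M+X/\tau$ on $[T-\tau,T]$. If $X\in\mathcal L$, all three are functional. If $X=sV_e$, the first and last are produced by constant inputs whose integrals cancel. As $\tau\to0$, the transition matrix converges uniformly to
$$
g(\varphi_T\theta)\,\Phi_Y(T)\,g(\theta)^{-1},
$$
which is the transition matrix of $gYg^{-1}+\dot gg^{-1}$.

This affine transformation of $Y$ maps lines in $\mathcal F$ to lines in $\mathcal F$, so $g\mathcal Lg^{-1}\subseteq\mathcal L$. Replace $X$ by $sX$ and differentiate at $s=0$. Since $\mathcal L$ is a closed subspace, $[X,\mathcal L]\subseteq\mathcal L$.

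(3) Divide $[0,T]$ into intervals of length $\tau$. At the start of each, apply four pulses with zero total integral whose effect, in the limit of zero pulse width, is
$$
e^{\sqrt\tau V_e}e^{s\sqrt\tau V_{e'}}e^{-\sqrt\tau V_e}e^{-s\sqrt\tau V_{e'}}=I+s\tau[V_e,V_{e'}]+O(\tau^{3/2}).
$$
Letting $\tau\to0$ shows that $M+s[V_e,V_{e'}]\in\mathcal F$ for all real $s$. Thus $[V_e,V_{e'}]\in\mathcal L$. By (2), $\mathcal L$ contains all iterated brackets of length at least two. Being closed, it contains the commutator of any two elements of the closed Lie algebra generated by the $V_e$. The claim follows from Assumption 1, because $\mathfrak{sl}_\ell$ is spanned by its commutators. ∎

*Proof of Lemma 4.* By Lemma 3, conjugation by $SL_\ell$ preserves $\mathcal F$. For $\ell\ge3$, the rotation group $SO_\ell$ fixes no nonzero vector and commutes only with scalar matrices. (The second fact fails for $\ell=2$.) Hence, for every $g\in SL_\ell$, the Haar average of $(\rho g)Y(\rho g)^{-1}$ over $\rho\in SO_\ell$ equals $\bar Y$.

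Let $\psi$ be a continuous linear functional with $\psi\le\kappa$ on $\mathcal F$, and put
$$
f(g)=\kappa-\psi(gYg^{-1})\ge0.
$$
For fixed $g$, the function $\rho\mapsto f(\rho g)$ on $SO_\ell$ is a polynomial of degree at most two in the entries of $\rho$. It is nonnegative, so its $L^1$ norm equals its mean $\kappa-\psi(\bar Y)$, which does not depend on $g$. These polynomials form a finite-dimensional space, on which the $L^1$ and uniform norms are equivalent. Therefore $f$ is bounded on $SL_\ell$.

For $i\ne j$, the function $t\mapsto f((I+tE_{ij})g)$ is a bounded polynomial and hence constant. The matrices $I+tE_{ij}$ generate $SL_\ell$, so $f$ is constant and equals its mean. This says that $\psi(Y-\bar Y)=0$. Lemma 3(1) now gives $Y-\bar Y\in\mathcal L$. ∎

*Proof of Lemma 5.* For a smooth column function $b$ with $n-\ell$ entries, let $b^{(j)}$ be the matrix that has $b$ in column $j$ of the lower left block and is zero elsewhere. For a smooth row function $c$, let $c^{(j)}$ have $c$ in row $j$ of the upper right block. Call $b$ *available* if $b^{(j)}\in\mathcal L$, and likewise for $c$. Conjugation by signed permutations in $SL_\ell$ shows that this does not depend on $j$.

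*Step 1: separating the couplings.* Conjugate by $\operatorname{diag}(\delta_1,\dots,\delta_\ell)\in SL_\ell$. This multiplies column $j$ of the lower left block by $\delta_j^{-1}$, row $j$ of the upper right block by $\delta_j$, and all other entries by some $\delta_i/\delta_j$ or by $1$. For $\ell\ge3$, the $2\ell$ characters $\delta_j^{\pm1}$ are distinct from each other and from the remaining ones. Distinct characters are linearly independent, so each such column or row of an element of $\mathcal L$ belongs to $\mathcal L$ on its own.

By Lemma 4, these columns and rows of every smooth $Y\in\mathcal F$ are available. In particular, the columns of $B$ and the rows of $C$ are available.

*Step 2: propagation.* Lemma 4 also gives $\bar M=\operatorname{diag}(0,N)\in\mathcal F$. For available $b$ and $c$, apply Lemma 3(2) to $\bar M$ with $g=I-b^{(1)}$ and with $g=I+c^{(1)}$. This gives the functional matrices
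$$
\bar M+(Nb-\dot b)^{(1)},\qquad \bar M+(cN+\dot c)^{(1)}.
$$
By Step 1 and induction, all columns of the $B_k$ and all rows of the $C_k$ are available.

*Step 3: multiplication.* For available $b$, $\tilde b$ and $c$,
$$
[c^{(1)},b^{(2)}]=(cb)E_{12},\qquad [\tilde b^{(1)},(cb)E_{12}]=(cb)\,\tilde b^{(2)}.
$$
Hence $(cb)\tilde b$ is available. Every entry of $H$ and $H'$ is such a product $cb$. So $fb$ is available whenever $b$ is available and $f$ is a polynomial in these entries. It follows that
$$
\frac1\ell\sum_{j=1}^\ell\big[(fb)^{(j)},c^{(j)}\big]=\operatorname{diag}\big(-\ell^{-1}\operatorname{tr}(fbc)\,I_\ell,\ fbc\big)\in\mathcal L.
$$
By the Weierstrass theorem, the matrix on the right lies in $\mathcal L$ for every continuous function $f$ of $(H,H')$. The matrix $X$ is a finite sum of terms $fbc$, so $Y_X\in\bar M+\mathcal L\subseteq\mathcal F$. ∎

*Proof of Lemma 6.* Let $N_\sigma=N-\sigma I$, and let $\Pi$ be its spectral projection onto the $k$-dimensional unstable subspace. For $y\in L^2[0,T]$, the problem
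$$
\dot z=N_\sigma z+by,\qquad (I-\Pi)z(0)=0,\quad \Pi z(T)=0
$$
has the unique solution
$$
z(t)=\int_0^te^{N_\sigma(t-s)}(I-\Pi)b\,y(s)\,ds-\int_t^Te^{N_\sigma(t-s)}\Pi b\,y(s)\,ds.
$$
The convolution kernel of $y\mapsto cz$ has Fourier transform $R(\sigma+\mathrm i\omega)$. Hence $cz=\mathsf Ry$.

Replace the block $c$ in (4) by $\epsilon c$, and let $\Psi_\epsilon$ be the transition matrix of the controlled system after the shift by $\sigma$. With $\hat c=(0,0,c)$, the coefficient of $\epsilon$ in the system matrix is $e_2\hat c$. Define maps from and to $\mathbb C\oplus\operatorname{ran}\Pi$ by
$$
J_0(\zeta,z)=(\zeta,\mathrm i\zeta,z),\qquad J_1(x_1,x_2,z)=(x_2+\mathrm ix_1,\Pi z).
$$
Put $\Gamma_\epsilon=J_1\Psi_\epsilon(T,0)J_0$.

The matrix $\Gamma_0$ is block triangular, and
$$
\det\Gamma_0=\big(\xi_2(T)+\mathrm i\xi_1(T)\big)\,e^{(\mu-(k+1)\sigma)T},
$$
where $\xi$ solves the differential equation in (6) with $f=0$ and $\xi(0)=(1,\mathrm i)$. For real $w$, (7) gives $\operatorname{Im}(\bar\xi_1\xi_2)\equiv1$. Thus $|\xi_2+\mathrm i\xi_1|^2=|\xi|^2+2\ge1$. Consequently,
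$$
|\det\Gamma_0|\ge e^{(\mu-(k+1)\sigma)T},\qquad |\det\Gamma_1|\le\kappa\,e^{-(k+1)\sigma T}\|\Phi_u(T)\|^{k+1},
$$
where $\kappa$ depends only on $J_0$ and $J_1$. It remains to prove that
$$
\det\Gamma_\epsilon=\det\Gamma_0\cdot\det(I-\epsilon\,\mathsf RG(w)). \tag{13}
$$

For small $\epsilon$, add the forcing $e_2f$ to the shifted system and impose $x(0)\in\operatorname{ran}J_0$ and $J_1x(T)=0$. Then $cz=\mathsf RG(f+\epsilon cz)$. So $f\mapsto cz$ is the trace-class operator $\mathsf K_\epsilon=(I-\epsilon\mathsf RG)^{-1}\mathsf RG$. By variation of constants, its kernel is
$$
\mathbf 1_{s<t}\,\hat c\,\Psi_\epsilon(t,s)e_2-\hat c\,\Psi_\epsilon(t,0)J_0\Gamma_\epsilon^{-1}J_1\Psi_\epsilon(T,s)e_2.
$$
This kernel is continuous because $\hat ce_2=0$. The trace of a trace-class operator with a continuous kernel on a compact interval is the integral of its diagonal [19, Ch. 3]. Since
$$
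\partial_\epsilon\Psi_\epsilon(T,0)=\int_0^T\Psi_\epsilon(T,t)\,e_2\hat c\,\Psi_\epsilon(t,0)\,dt,
$$
we obtain
$$
\partial_\epsilon\log\det\Gamma_\epsilon=-\operatorname{tr}\mathsf K_\epsilon=\partial_\epsilon\log\det(I-\epsilon\mathsf RG).
$$
This proves (13) for small $\epsilon$. Both sides are entire in $\epsilon$, so (13) holds at $\epsilon=1$. ∎

*Proof of Lemma 7.* We work in the half-plane $\operatorname{Im}w>0$. For a trace-class operator $F$ with eigenvalues $\zeta$, we use the facts $\det(I+F)=\prod(1+\zeta)$, $\operatorname{tr}F=\sum\zeta$ and $\sum|\zeta|\le\|F\|_1$ [19].

*Step 1: factorization.* Let $(\epsilon_1,\dots,\epsilon_4)=(1,-1,-\mathrm i,\mathrm i)$. Set $G_1=G$ and
$$
G_{j+1}=G_j(I+\epsilon_jQ_jG_j)^{-1},\qquad j=1,2,3.
$$
We check that these operators exist and satisfy (8). Suppose that $G_j$ satisfies (8), and let $y=G_jf$ and $f'=f+\epsilon_jQ_jy$. Since $\operatorname{Im}\epsilon_j\le0$,
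$$
\operatorname{Im}\langle f',y\rangle\ge\operatorname{Im}\langle f,y\rangle\ge(\operatorname{Im}w)\|y\|^2.
$$
If $f'=0$, then $y=0$ and $f=0$. The inverse therefore exists by the Fredholm alternative, and the displayed inequality is (8) for $G_{j+1}$.

Put $F_j=Q_j^{1/2}G_jQ_j^{1/2}$. For any $Q$, we have $I+(\epsilon_jQ_j+Q)G_j=(I+QG_{j+1})(I+\epsilon_jQ_jG_j)$. Using this three times gives
$$
\mathcal D=\det(I+F_1)\det(I-F_2)\det(I-\mathrm iF_3)\det(I+\mathrm iF_4).
$$
By (8), every nonzero eigenvalue of $F_j$ has positive imaginary part. Also $\|G_j\|\le1/\operatorname{Im}w$, so
$$
\|F_j(w)\|_1\le\operatorname{tr}Q_j/\operatorname{Im}w. \tag{14}
$$

*Step 2: a superharmonic function.* With principal branches, define the holomorphic functions
$$
\phi_1=\operatorname{tr}\log(I+F_1),\qquad \phi_2=\operatorname{tr}\log(I-F_2),\qquad S=\frac{\det(I+\mathrm iF_4)}{\det(I-\mathrm iF_4)}.
$$
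The location of the eigenvalues gives $\operatorname{Im}\phi_1\ge0\ge\operatorname{Im}\phi_2$, and each $\phi_j$ is real only where it vanishes. It also gives $|S|\le1$ and $|\det(I-\mathrm iF_j)|\ge1$. Thus
$$
\log|\mathcal D|\ge\operatorname{Re}\phi_1+\operatorname{Re}\phi_2+\log|S|. \tag{15}
$$
The function
$$
U=\frac2\pi\arg(a+\phi_1)-\frac2\pi\arg(a+\phi_2)-\frac1a\log|S|
$$
is a sum of three nonnegative superharmonic terms. Where $|\mathcal D|<e^{-3a}$, one of the terms on the right of (15) is below $-a$, and so $U\ge1$.

*Step 3: comparison at infinity.* Let $E$ be a compact subset of $\{w\in\mathbb R:|\mathcal D(w)|<e^{-3a}\}$. Since $\mathcal D$ is continuous up to the real axis, $\liminf U\ge1$ at each point of $E$. The minimum principle then bounds $U$ below by the harmonic measure of $E$:
$$
U(\mathrm ih)\ge\frac1\pi\int_E\frac{h\,ds}{s^2+h^2}=\frac{|E|+o(1)}{\pi h}\qquad(h\to\infty).
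$$
On the other hand, (14) gives
$$
U(\mathrm ih)\le\frac1{ah}\Big(\frac2\pi(\operatorname{tr}Q_1+\operatorname{tr}Q_2)+2\operatorname{tr}Q_4+o(1)\Big).
$$
Comparing the two bounds and taking the supremum over $E$ proves the lemma. ∎
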